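# Principal Curves With Bounded Turn Are Polygonal Lines

Claude

*Autonomous unpublished manuscript*

***Abstract*—A principal curve with bounded turn minimizes the mean squared distance to a random vector among all curves of total turn at most $K$. Such curves have been learned by approximating them with polygonal lines of more and more segments. We show that any amount of diffuse noise makes them exactly polygonal. If $K<\pi$ and the distribution has a finite second moment and a density component that is locally bounded below, then in every dimension principal curves exist and are polygonal lines with finitely many vertices. For larger $K$ they are polygonal away from their self-intersections, which have length zero. For $K<\pi$ and a bounded signal in Gaussian noise, the number of vertices is bounded independently of the law of the signal. For a convex plane arc in noise of level $\sigma\to0$, we determine the principal curve asymptotically. It approaches a polygon with edges of length $\sqrt{30}\,\sigma$, whatever the curvature and the sampling density.**

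***Index Terms*—Bounded turn, curve fitting, learning, polygonal lines, principal curves, second variation, small-noise asymptotics.**

## I. Introduction

Hastie and Stuetzle [1] introduced principal curves as smooth nonlinear counterparts of the first principal component. Kégl *et al.* [2] recast them as minimizers of mean squared distance under a bound on length. Sandilya and Kulkarni [3] bounded the total turn instead, so that turn zero gives back the principal component line. They proved existence under an extra condition on the turn far from the origin, and they learned the curves through polygonal lines whose number of segments grows with the sample size. Rules for choosing this number from data are given in [4].

Much less is known about the shape of the curve being approximated. Under a constraint or penalty on length, it has finite turn and, in the plane, no multiple points [5], [6]. In the related average-distance problem, its corners can form a nonclosed set [7]. A penalty on squared curvature makes it $C^{1,1}$ [8]. We know of no earlier result on the shape of principal curves with bounded turn.

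In this paper we show that, in the presence of noise, these curves are themselves polygonal lines (Theorem 1). An optimization over all curves thus has a solution with finitely many parameters, much as the amplitude-constrained Gaussian channel has a finitely supported optimal input [9]. We then bound the number of vertices uniformly, so that a learning algorithm need not increase it with the sample size (Theorem 2). Finally, we find the polygon explicitly in the limit of small noise (Theorem 3).

Two lines of work are closest to ours. Duchamp and Stuetzle [10] computed the second variation of the distortion at smooth self-consistent plane curves and found them to be saddle points. Lemenant and Mainini [11] used a second variation to exclude smooth points of positive curvature for convex plane sets that minimize average distance at fixed area. Separately, it is shown in [12]–[14] that smooth, suitably concave functionals of convex plane domains have polygonal minimizers, and the last step of our Lemma 7 is adapted from that work. Our curves lie in any dimension, are not assumed convex or smooth, and minimize a functional that need not be twice differentiable. The substitute for convexity has to be derived from optimality itself.

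## II. Preliminaries and Notation

Throughout, $d\ge2$ and $X$ is a random vector in $R^d$ with $E|X|^2<\infty$.

*Definition 1:* The turn $\kappa(f)$ of a curve $f$ is the supremum, over inscribed polygonal lines, of the sum of the angles between consecutive edge vectors.

We use the following facts from [15], [16]. A curve of finite turn can be parametrized by arc length and has one-sided unit tangents everywhere. Its right tangent $T$ is right-continuous. The turn of a rectifiable curve equals the total variation of its unit tangent, measured by angles. Turn is lower semicontinuous under locally uniform convergence.

Prolonging a curve by its end tangents preserves its turn and does not increase its distance to any point. We therefore take all curves to be unit-speed maps $f\colon R\to R^d$ of finite turn. A *polygonal line* has finitely many vertices and ends in two rays.

Since $T$ has limits at $\pm\infty$, we have $|f(s)|\ge|s|/2-C$ for some $C$. If the turn over $(a,b)$ is $\alpha<\pi$, the tangents there lie in a spherical cap of radius $\alpha/2$, so
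$$|f(b)-f(a)|\ge(b-a)\cos(\alpha/2).\tag{1}$$

*Definition 2:* Let $\theta(s)$ be the turn over $(-\infty,s]$, including the angle at $s$. Filling each jump of $T$ with a shortest great-circle arc gives a unit-speed spherical path $\gamma$ on $[0,\kappa(f)]$ with $T=\gamma\circ\theta$. We write $N=\gamma'$. A *turning point* is a point of the support of the measure $d\theta$.

A curve is a polygonal line exactly when it has finitely many turning points.

*Definition 3:* A *system* is a finite list $F=(f_1,\dots,f_m)$ of curves, called its components. Its range $G$ is the union of their ranges. Its turn and distortion are
$$\kappa(F)=\sum_i\kappa(f_i)+(m-1)\pi,\qquad \Delta(F)=E\,\mathrm{dist}(X,G)^2 .$$
Let $\mathcal C_K$ and $\mathcal D_K$ be the classes of single curves and of systems, respectively, with turn at most $K$. A minimizer of $\Delta$ in a class is called *principal* in that class.

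Note that $\mathcal C_K=\mathcal D_K$ for $K<\pi$. A point $z\in G$ is *simple* if $f_i(s)=z$ for exactly one pair $(i,s)$, and *multiple* otherwise. By (1), all points are simple when $K<\pi$.

*Definition 4:* Let $p$ be the density of the absolutely continuous part of the law of $X$. The *noisy region* $\Omega$ is the open set of points near which $p$ is essentially bounded below by a positive constant.

We have $\Omega=R^d$ for any signal with independent nondegenerate Gaussian noise added, and for any law mixed with an arbitrarily small fraction of such a Gaussian. No smoothness or upper bound is required of $p$.

## III. Existence of Principal Curves of Bounded Turn

An example in [3] shows that $\mathcal C_\pi$ need not contain a principal curve, because a minimizing sequence can break apart at infinity. It is suggested there that one could allow several components at a cost. The next result shows that the cost $\pi$ in Definition 3 suffices, and that no extra condition is needed below $\pi$.

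*Proposition 1:* For every $K\ge0$ there is a principal system in $\mathcal D_K$. In particular, $\mathcal C_K$ contains a principal curve if $K<\pi$.

*Proof:* Take a minimizing sequence with ranges $G_j$. Since $\mathrm{dist}(0,G_j)$ is bounded, along a subsequence $\mathrm{dist}(\cdot,G_j)\to\mathrm{dist}(\cdot,G)$ for a nonempty closed set $G$. We pass to further subsequences as needed.

A point $z\in G$ is a limit of points on components with a fixed index. Shift their parameters so that these points occur at $s=0$. By Helly's theorem applied to the tangents, the shifted curves converge to a unit-speed curve $h_1$ through $z$ with range in $G$. If $h_1,\dots,h_m$ do not cover $G$, repeat with an uncovered point.

If two limit curves come from the same component, their shifts differ by amounts tending to infinity. Place a parameter window of fixed length around each shift. The arc between two consecutive windows has bounded chord and diverging length, so by (1) its turn is at least $\pi-o(1)$. Using lower semicontinuity on the windows and then letting them grow, we obtain $\kappa(h_1,\dots,h_m)\le K$. The process therefore stops with a system in $\mathcal D_K$ whose range is $G$. This system is principal by Fatou's lemma. □

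## IV. Polygonality of Principal Curves of Bounded Turn

*Theorem 1:* Let $F$ be principal in $\mathcal C_K$ or in $\mathcal D_K$, and let $f$ be a component that meets $\Omega$.

a) The turning points of $f$ form a bounded set.

b) They do not accumulate at any $s$ for which $f(s)$ is a simple point in $\Omega$.

c) The multiple points in $\Omega$ form a relatively closed set of length zero.

In particular, if $\Omega=R^d$, every principal curve without multiple points is a polygonal line. If also $K<\pi$, every principal curve is a polygonal line, and its turn is exactly $K$.

Some noise is necessary. If the support of $X$ is a circular arc of turn $K$, every principal curve contains that arc.

The idea of the proof is as follows. When a curve is displaced by $\epsilon v$, each data point can slide its projection along the new curve. The resulting gain is quadratic in $\epsilon v'$, while the cost of the displacement is quadratic in $\epsilon v$. A short arc with many turning points can be bent, at no cost in turn, so that the gain wins. However, the gain is weighted by the sets of points that project onto the arc, and for a general curve these sets can be arbitrarily thin. We show that optimality forces each short arc to bend to one side, which makes them thick.

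Fix $F$ and $f$ as in the theorem, and write $\kappa=\kappa(f)$. Call a Lipschitz field $v\colon R\to R^d$ *admissible* if there is a Lipschitz field $\tilde v$ such that replacing $f$ by $f+\epsilon v+\epsilon^3\tilde v$, reparametrized by arc length, keeps $F$ in its class for all small $\epsilon>0$.

For bounded measurable $g$ on $[0,\kappa]$ and a base point $a\in R$, define
$$\xi'=gN-\langle\xi,N\rangle\gamma,\qquad \xi(\theta(a))=0,\qquad v_g(s)=\int_a^s\xi(\theta(t))\,dt.\tag{2}$$
These fields are linear in $g$. Differentiation shows that $\langle\xi,\gamma\rangle=0$ and $\big|\,|\xi|'\big|\le|g|$.

*Lemma 1:* i) If $\int g=0$, then $v_g$ is admissible.

ii) For each $w\in C_c^\infty(R;R^d)$ there is $C_w>0$, depending only on $w$ and $K$, such that both fields $\pm w-C_wv_g$ are admissible whenever $\int g=1$. Also $\kappa(f\pm\epsilon w)\le\kappa+C_w\epsilon$ for small $\epsilon>0$.

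*Proof:* The derivative of $f+\epsilon v_g$ is $(\gamma+\epsilon\xi)\circ\theta$. For small $\epsilon>0$, the radial projection of the path $\gamma+\epsilon\xi$ onto the sphere has speed at most
$$\frac{|N+\epsilon\xi'|}{|\gamma+\epsilon\xi|}=\left(\frac{(1+\epsilon g)^2+\epsilon^2\langle\xi,N\rangle^2}{1+\epsilon^2|\xi|^2}\right)^{1/2}\le1+\epsilon g+M\epsilon^3,$$
where $M$ depends only on $K$ and a bound for $|g|$. Hence
$$\kappa(f+\epsilon v_g)\le\kappa+\epsilon\int g+M\kappa\epsilon^3.\tag{3}$$
Taking $M$ for the bound $\sup|g|+1$ and applying (3) to $g-M\epsilon^2$ proves i).

For ii), parametrize the graph of $\theta$, with its jumps filled in, by Lipschitz functions $(s(\tau),\vartheta(\tau))$. Adding $\pm\epsilon w$ to the curve adds $\pm\epsilon w'(s(\tau))$ to the path $(\gamma+\epsilon\xi)(\vartheta(\tau))$. For small $\epsilon$ this path has length at most $2K$, and it stays outside the open unit ball. Radial projection has bounded first and second derivatives on $\{|x|\ge1/2\}$. So the projected length grows by at most
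$$\epsilon C'=\epsilon C\Big(K\sup|w'|+\int|w''|\Big).$$
Take $C_w=C'+1$ and apply (3) to $-C_wg$, or to $0$ for the last claim. □

Assign to each $x$, measurably, a component and a parameter at which $\mathrm{dist}(x,G)$ is attained. Let $\mathsf R$ be $X$ minus its assigned point. When $X$ is assigned to $f$, let $t_X$ be its parameter. Otherwise, every function of $t_X$ is read as zero. Since $|t_X|\le C(1+|X|)$, the quantities
$$\mathcal L(v)=E\langle \mathsf R,v(t_X)\rangle,\qquad\|v\|^2=E|v(t_X)|^2$$
are finite for Lipschitz $v$, and $|\mathcal L(v)|\le\Delta(F)^{1/2}\|v\|$. Let $\Pi_s$ be the set of $r\perp T(s)$ for which $f(s)+r$ is assigned to the parameter $s$ of $f$. Define
$$Q(v)=\int\!\!\int_{\Pi_s}\big(\langle r,v'(s)\rangle-\langle T(s),v(s)\rangle\big)^2\,p(f(s)+r)\,dr\,ds .$$

*Lemma 2:* If $v$ is admissible, then $\mathcal L(v)\le0$. If moreover $\mathcal L(v)=0$, then $Q(v)\le\|v\|^2$.

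*Proof:* Let $e_\epsilon(x)\ge0$ be the squared distance from $x$ to the displaced position of its assigned point, minus the squared distance from $x$ to the displaced system. Optimality gives
$$0\le-2\epsilon\mathcal L(v)+\epsilon^2\|v\|^2-E\,e_\epsilon(X)+O(\epsilon^3).\tag{4}$$
This proves the first claim.

Let $T$ and $v$ be differentiable at $s$, and let $r\in\Pi_s$. Put
$$b=\langle r,v'(s)\rangle-\langle T(s),v(s)\rangle,\qquad J=1-\langle r,T'(s)\rangle .$$
Then $J\ge0$ because $f(s)$ is a nearest point to $f(s)+r$, and $J>0$ for almost every such $r$. Taylor expansion of the displaced curve at the parameter $s+\epsilon h$ gives
$$\liminf_{\epsilon\downarrow0}\epsilon^{-2}e_\epsilon(f(s)+r)\ge2hb-h^2J .$$
For $h=b/J$ the right side is $b^2/J$.

The map $(s,r)\mapsto f(s)+r$ is injective on $\{r\in\Pi_s\}$ and has Jacobian $J$. The area formula applies to it, because the set where $T$ is differentiable is a countable union of sets on which $T$ is Lipschitz [17, Secs. 3.1.8, 3.2.5]. Fatou's lemma now gives $\liminf\epsilon^{-2}E\,e_\epsilon(X)\ge Q(v)$, and (4) completes the proof. □

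The reassignment argument in the next proof is modeled on the treatment of ambiguity points in [6].

*Lemma 3:* The multiple points in $\Omega$ have length zero. For almost every $s$ with $f(s)\in\Omega$, the set $\Pi_s$ contains a neighborhood of $0$ in $T(s)^\perp$.

*Proof:* The system passes through each $z\in G$ finitely often. Call $z$ *regular* if the tangent is differentiable at each passage and all these tangents are parallel. Pairs of passages with nonparallel tangents are isolated in parameter space, hence countable. So the points that are not regular have length zero. By Taylor expansion, a regular $z$ is the unique nearest point to $z+r$ for all small normal vectors $r$. Thus the second claim follows from the first.

Suppose the first claim fails. Then there are disjoint compact parameter intervals $I,I'$, possibly on different components, whose images share a set $A\subset\Omega$ of regular points of positive length. We can take each to have turn less than $\pi/2$, counting the angles at its ends.

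We claim that for each of two linearly independent vectors $e$, there is a bounded field $v$ on the system with the following properties. It equals $0$ on $I$ and $e$ on $I'$, and for small $\epsilon$ of either sign the range of $F+\epsilon v$ lies in the range of a member of the class.

If $I$ and $I'$ belong to different components, translate one component. Otherwise, consider the tangent $T$ on the gap between them.

- If $T$ takes two independent values there, use $v=\int hT$ with $h$ bounded and supported in the gap. This changes no tangent direction.
- If it does not, then $T$ reverses somewhere in the gap, by (1). At a reversal we may insert the segment $\epsilon e$, for any $e$, without changing the turn.

This proves the claim. One of the two vectors $e$ fails to be tangent on a subset of $A$ of positive length. Let $B$ be the set of points $z+r\in\Omega$ whose unique nearest point is $z\in A$ and for which $\langle r,e\rangle>0$. By the area formula, $P(X\in B)>0$.

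Optimality for both signs of $\epsilon$ gives $E\langle \mathsf R,v\rangle=0$, where $v$ is evaluated at the assigned parameter. This holds for every assignment. But assigning $B$ to $I'$ instead of $I$ increases this expectation by $E[\langle \mathsf R,e\rangle1_B(X)]>0$, a contradiction. □

*Lemma 4:* There is $w\in C_c^\infty$ with $Q(w)>\|w\|^2$.

*Proof:* Let $\chi$ be a nonzero bump function supported in $f^{-1}(\Omega)$, and let $e_1,\dots,e_d$ be an orthonormal basis. Sum over the $2d$ fields $\chi(s)\cos(\omega s)e_i$ and $\chi(s)\sin(\omega s)e_i$. The sum of $\|w\|^2$ is at most $d\sup\chi^2$. The sum of $Q(w)$ is at least
$$\omega^2\int\chi(s)^2\int_{\Pi_s}|r|^2p(f(s)+r)\,dr\,ds .$$
The integral is positive by Lemma 3. Let $\omega\to\infty$. □

The next lemma says that turn cannot be saved without moving the curve by a proportional amount.

*Lemma 5:* Suppose $\kappa>0$. There is $c>0$ such that, for every base point,
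$$\|v_g\|\ge c\quad\text{whenever}\quad\int g=1.\tag{5}$$
If $\mathcal L(w)>0$ for some $w\in C_c^\infty$, one may take $c=\mathcal L(w)/(C_w\Delta(F)^{1/2})$.

*Proof:* Lemmas 1 and 2 give
$$|\mathcal L(w)|\le C_w\mathcal L(v_g)\le C_w\Delta(F)^{1/2}\|v_g\|,\tag{6}$$
which proves the last statement.

In the remaining case $\mathcal L$ vanishes on $C_c^\infty$, and so, by density for $\|\cdot\|$, on all Lipschitz fields. Since $Q$ is even and convex, Lemma 2 then gives
$$Q(w)\le\tfrac12\sum_\pm Q(\pm w-C_wv_g)\le\|w\|^2+C_w^2\|v_g\|^2 .$$
Take $w$ from Lemma 4. □

*Lemma 6:* Suppose $T$ jumps at $s_0$ and $f(s_0)$ is a simple point in $\Omega$. Then $\mathcal L(w)>0$ for some $w\in C_c^\infty$, and the angle at $s_0$ is less than $\pi$.

*Proof:* Let $e=T(s_0-)-T(s_0)$. On $\{t_X=s_0\}$ we have $\langle \mathsf R,T(s_0-)\rangle\ge0\ge\langle \mathsf R,T(s_0)\rangle$, so $\langle \mathsf R,e\rangle\ge0$. For all small $r$ in a narrow open cone around $e$, the point $f(s_0)+r$ is assigned to $s_0$. Thus $E[\langle \mathsf R,e\rangle1_{\{t_X=s_0\}}]>0$, and we may take $w$ to be $e$ times a narrow bump at $s_0$.

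If the angle were $\pi$, we could fill the jump with either of two opposite half circles. Let $g=1/\pi$ on the filling and $g=0$ elsewhere, and take $a<s_0$. By (2), the two fillings give opposite fields $v_g$. The first inequality in (6) holds for both, so $\mathcal L(w)=0$ for all $w$. This contradicts the first part. □

We keep track of the constants in the last lemma for use in Section V.

*Lemma 7:* Given $c,C>0$ and $\alpha_0<\pi$, there is $\zeta>0$ with the following property. Suppose that (5) holds, that $E(t_X-s_0)_+^2\le C^2$, and that for some $0<\eta\le\zeta$ and $\rho,p_0>0$:

1. the length of $\Theta=[\theta(s_0-\eta),\theta(s_0+\eta)]$ is at most $\alpha_0$, and exceeds the angle between $T(s_0-\eta)$ and $T(s_0+\eta)$ by at most $\zeta$;
2. we have $p\ge p_0$ on the open ball of radius $\rho$ about $f(s_0)$, and $F$ visits this ball only along $f$ at parameters in $(s_0-\eta,s_0+\eta)$.

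Then $f$ has at most $d$ turning points in $(s_0-\eta',s_0+\eta')$, where $\eta'>0$ depends only on $c,C,\rho,p_0,d$.

*Proof:* We may assume that $\Theta$ has positive length. Let $\theta_+$ be its right end. Call a field $y\perp\gamma$ *parallel* if $y'=-\langle y,N\rangle\gamma$. Parallel fields have constant inner products, and (2) gives
$$\langle\xi,y\rangle'=g\langle N,y\rangle.\tag{7}$$

We first show that the arc bends to one side. Let $g$ be a bounded probability density on $\Theta$, and take $a=s_0-\eta$. Then $\xi$ vanishes before $\Theta$, has norm at most $1$ on $\Theta$, and has constant norm after it. Hence
$$|v_g(s)|\le2\eta+|\xi(\theta_+)|(s-s_0)_+ .$$
If $\zeta\le c/4$, then (5) gives $|\xi(\theta_+)|\ge2b$, where $b=c/(4C)$. In particular $b\le1/2$.

As $g$ varies, the vectors $\xi(\theta_+)$ form a convex set. So there is a unit parallel field $y_0$ with $\langle\xi,y_0\rangle(\theta_+)\ge2b$ for every such $g$. By (7), $\langle N,y_0\rangle\ge2b$ almost everywhere on $\Theta$. Therefore $\langle N,y\rangle\ge b$ there for every parallel $y$ with $|y-y_0|\le b$.

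For such $y$ and $\theta_1,\theta_2\in\Theta$, we claim that
$$\langle y(\theta_1),\gamma(\theta_2)\rangle=\int_{\theta_1}^{\theta_2}\langle y,N\rangle(\vartheta)\,\langle\gamma(\vartheta),\gamma(\theta_2)\rangle\,d\vartheta\tag{8}$$
has the sign of $\theta_2-\theta_1$ when $\zeta$ is small. This is immediate if $|\theta_2-\theta_1|\le\pi/2$.

For the other case, take a sequence of counterexamples with $\zeta\to0$. By condition 1, along a subsequence the paths $\gamma|_\Theta$ converge uniformly to a great-circle arc, and their lengths converge to its length. Their derivatives then converge weakly and in norm, hence in $L^2$. The fields $y$ converge uniformly to a parallel field. On a great circle, $\langle y,N\rangle$ is constant and (8) equals $\langle y,N\rangle\sin(\theta_2-\theta_1)$. This has the claimed sign and modulus at least $b\sin\alpha_0$, a contradiction.

Next we show that the sets $\Pi_s$ are thick. Let $|s-s_0|\le\rho/4$ and $r=-\lambda y(\theta(s))$ with $0\le\lambda\le\rho/8$. By (8),
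$$\langle r,f(t)-f(s)\rangle\le0\quad\text{for }|t-s_0|\le\eta .$$
This arc is injective by (1), so $s$ is its only parameter nearest to $f(s)+r$. The rest of $F$ is farther away, by condition 2. Thus $r\in\Pi_s$.

These vectors $r$ fill a truncated cone with nonempty interior in $T(s)^\perp$, whose shape depends only on $b,\rho,d$. Hence there is $c_1>0$, depending only on $b,\rho,p_0,d$, with
$$\int_{\Pi_s}(\langle r,e\rangle-\beta)^2p(f(s)+r)\,dr\ge c_1|e|^2$$
for all $e\perp T(s)$ and $\beta\in R$. Since $v_g'\perp T$, every field (2) satisfies
$$Q(v_g)\ge c_1\int_{|s-s_0|\le\rho/4}|v_g'|^2\,ds.\tag{9}$$

Finally, let $\eta'=\min(\rho/4,c_1/3)$, and suppose $(s_0-\eta',s_0+\eta')$ contains $d+1$ turning points. Choose $a_0<\dots<a_{d+1}$ in it with $\theta(a_j)$ strictly increasing. Let $g_j$ be the uniform density on $[\theta(a_{j-1}),\theta(a_j)]$, and put $g=\sum_{j=1}^{d+1}x_jg_j$ and $a=a_0$.

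The conditions $\int g=0$ and $\xi(\theta(a_{d+1}))=0$ amount to $d$ linear equations, so they have a nonzero solution. Then $v_g'$ vanishes outside $[a_0,a_{d+1}]$. If $j$ is the first index with $x_j\ne0$, then $\langle\xi,y_0\rangle(\theta(a_j))\ne0$ by (7), so $v_g'\ne0$ just to the right of $a_j$.

Both $\pm v_g$ are admissible, so $\mathcal L(v_g)=0$. Lemma 2 and (9) give
$$c_1\int|v_g'|^2\le\|v_g\|^2\le\sup|v_g|^2\le2\eta'\int|v_g'|^2,$$
which contradicts the choice of $\eta'$. □

*Proof (of Theorem 1):* Parts a) and b) are trivial if $\kappa=0$, so let $\kappa>0$. If $\theta(a)<\kappa$, take $g$ uniform on $[\theta(a),\kappa]$, with base point $a$. Then $|v_g(s)|\le(s-a)_+$, and (5) gives
$$E(t_X-a)_+^2\ge c^2.\tag{10}$$
This fails for large $a$. The other end is symmetric, which proves a).

Let $f(s_0)$ be a simple point in $\Omega$. As $\eta\downarrow0$, both quantities in condition 1 of Lemma 7 tend to the angle at $s_0$, which is less than $\pi$ by Lemma 6. Once $\eta$ is fixed, condition 2 holds for small $\rho$. This proves b).

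By Lemma 6 and (1), points of $G$ near a simple point in $\Omega$ are also simple. With Lemma 3 this proves c).

Finally, let $\Omega=R^d$ and $K<\pi$. If $\kappa<K$, every $\pm w\in C_c^\infty$ is admissible by Lemma 1, and Lemmas 2 and 4 contradict each other. □

## V. A Learning Result

The estimator in [3] uses $n^{1/3}$ segments for a sample of size $n$, in order to balance approximation against estimation. For a bounded signal in Gaussian noise, a fixed number of segments already makes the approximation error zero. Below, $Z$ is a standard Gaussian vector independent of the signal.

*Theorem 2:* Fix $d$, $K<\pi$, and $\sigma>0$. There is $V<\infty$ such that, for every $X=Y+\sigma Z$ with $|Y|\le1$, every principal curve in $\mathcal C_K$ is a polygonal line with at most $V$ vertices, all within distance $V$ of the origin.

*Proof:* Assume $K>0$. Suppose that principal curves $f_j$ for signals $Y_j$ violate the conclusion with $V=j$. Their distortions are bounded, so we can parametrize them with $f_j(0)$ bounded.

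Along a subsequence, $Y_j\to Y$ in law, $f_j\to f\in\mathcal C_K$ locally uniformly, and the tangents converge off a countable set. The densities $p_j$ converge pointwise to $p$ and have common upper and lower bounds of Gaussian type.

By (1), the nearest parameters to $x$ are bounded by $C(1+|x|)$ uniformly in $j$. They converge whenever $x$ has a unique nearest point on $f$, hence for almost every $x$. Dominated convergence shows that $f$ is principal for $Y+\sigma Z$, and that $\mathcal L_j(w)\to\mathcal L(w)$ for $w\in C_c^\infty$.

By Theorem 1, $f$ is a polygonal line of turn $K$, so it has a vertex. Lemma 6 gives $w$ with $\mathcal L(w)>0$. By Lemma 5, the curves $f_j$ satisfy (5) with a common $c$ for large $j$. By (10) and its counterpart at the other end, their turning points lie in a fixed interval $[-A,A]$.

Fix $s_0\in[-A,A]$. Choose $\eta\le\zeta$ so that the tangents converge at $s_0\pm\eta$ and $f$ has no vertex in $[s_0-\eta,s_0+\eta]$ except possibly $s_0$. Turn is lower semicontinuous on this interval and on the two remaining half lines, and $\kappa(f_j)\le K=\kappa(f)$. Hence the turn of $f_j$ on the interval converges to that of $f$, which is the angle between the limiting end tangents.

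Lemma 7 therefore applies to all large $j$ with fixed constants, taking $\alpha_0=K$ and $\rho=\eta\cos(K/2)$. Finitely many of the resulting neighborhoods cover $[-A,A]$. So both the number of vertices of $f_j$ and their distance from the origin stay bounded, a contradiction. □

*Corollary 1:* For fixed $d$, $K<\pi$, and $\sigma$, a curve in $\mathcal C_K$ with at most $V$ vertices and expected excess distortion $O(\sqrt{\log n/n})$ can be computed from $n$ independent observations in a number of arithmetic operations polynomial in $n$. The bounds are uniform over $|Y|\le1$.

*Proof:* Describe a polygonal line as in Theorem 2 by its first vertex, first direction, edge lengths, and the angle and unit normal at each vertex. By (1), these parameters range over a bounded set of fixed dimension. Changing them by $O(1/n)$ within $\mathcal C_K$ changes the squared distance to $x$ by $O((1+|x|^2)/n)$.

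Round the parameters to a grid of mesh $1/n$, rounding angles down. This gives polynomially many candidates in $\mathcal C_K$, one of which has excess distortion $O(1/n)$. Choose the candidate of least empirical distortion. The losses are bounded by the subexponential variable $C(1+|X|^2)$, so Bernstein's inequality and a union bound give the rate. □

## VI. A Small-Noise Result

We now ask which polygon is selected when the data come from a smooth curve. Let $\Gamma\colon[0,L]\to R^2$ be a $C^\infty$ unit-speed arc with $\Gamma''=k\nu$, where $\nu$ is the unit normal, $k>0$, and $K=\int_0^Lk<\pi$. Let $S$ have a continuous positive density $q$ on $[0,L]$, and let
$$X=\Gamma(S)+\sigma Z .$$

Let $\Delta^*_\sigma$ be the least distortion in $\mathcal C_K$. Call a family $f_\sigma\in\mathcal C_K$ *efficient* if $\Delta(f_\sigma)=\Delta_\sigma^*+o(\sigma^4)$ as $\sigma\to0$. Principal curves are efficient. Let $U^*$ be the function of period $\sqrt{30}$ with
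$$U^*(t)=\tfrac54-\tfrac12t^2\qquad\text{for }|t|\le\sqrt{30}/2 .$$

*Theorem 3:* As $\sigma\to0$,
$$\Delta_\sigma^*=\sigma^2-\tfrac74\sigma^4E\,k(S)^2+o(\sigma^4).\tag{11}$$
Moreover:

a) Near $\Gamma$, an efficient family has the form $\Gamma(s)+u_\sigma(s)\nu(s)$, and the random function
$$U_\sigma(t)=\frac12+\frac{u_\sigma(S+\sigma t)}{\sigma^2k(S)}$$
converges in law, in $H^1_{\rm loc}(R)$, to a uniformly random translate of $U^*$.

b) Efficient polygonal lines have at least $(1-o(1))L/(\sqrt{30}\,\sigma)$ vertices, and some efficient family has $(1+o(1))L/(\sqrt{30}\,\sigma)$ vertices.

In these coordinates a straight edge appears in the limit as a parabola with $U''=-1$. So a) describes a polygon with edges of length $\sqrt{30}\,\sigma$ whose vertices lie at distance $3k\sigma^2$ outside $\Gamma$.

Magnifying a minimizer about a random point is a device of Alberti and Müller [18]. We need two further tools. First, let $U$ be locally Lipschitz with $U''\ge-2\,dt-\mu$ for a positive measure $\mu$, and let $M_B$ be the mean of $U^2$ over $[-2B,2B]$. Then, with an absolute constant $C$,
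$$\operatorname*{ess\,sup}_{[-B,B]}U'^2\le C\big(B^{-2}M_B+B^2+\mu([-2B,2B])^2\big).\tag{12}$$
Indeed, each of $[-2B,-B]$ and $[B,2B]$ contains two points at least $B/3$ apart where $U^2\le12M_B$. So $U'\ge-C\sqrt{M_B}/B$ somewhere in the first interval, and $U'\le C\sqrt{M_B}/B$ somewhere in the second. The lower bound on $U''$ carries these bounds to $[-B,B]$.

*Lemma 8:* Let $U$ be a stationary random function on $R$ with $U(t)+t^2/2$ convex and $E\,U(0)^2<\infty$. Then
$$E[U(0)^2-U'(0)^2]\ge-\tfrac54 .$$
Equality forces $U$ to be a uniformly random translate of $U^*$.

*Proof:* By (12), $\psi=U^2-U'^2+5/4$ has finite mean. Take $U'$ to be the right derivative, so that $U'(t+h)\ge U'(t)-h$ for $h\ge0$. Hence $\{U'>0\}$ is, up to countably many points, a union of maximal open intervals, which we call *rising*. By Poincaré recurrence, $U$ is not strictly monotone on a half line, so these intervals are bounded.

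Let $(a,b)$ be a rising interval, and put $z=U(b)-U(t)$ for $t\in(a,b)$. The bound on $U'(t+h)$ gives $z\ge U'(t)^2/2$. Let $\tau^2=2(U(b)-U(a))$. Changing variables from $t$ to $z$ and using $U'\le\sqrt{2z}$, we get
$$\begin{aligned}\int_a^b\psi\,dt&=\int_0^{\tau^2/2}\left(\frac{(U(b)-z)^2+5/4}{U'}-U'\right)dz\\&\ge\int_0^\tau\Big(\big(U(b)-t^2/2\big)^2+\tfrac54-t^2\Big)dt\\&=\tau\Big(U(b)-\frac{\tau^2}6\Big)^2+\frac\tau{45}\Big(\tau^2-\frac{15}2\Big)^2\ge0 .\end{aligned}$$
By time reversal, the same holds on the *falling* intervals, where $U'<0$. Almost everywhere else, $\psi\ge5/4$.

By stationarity and Fubini's theorem, replacing $\psi$ by its average on each rising or falling interval leaves $E\psi(0)$ unchanged. Hence $E\psi(0)\ge0$.

In the case of equality, these intervals almost surely cover almost all of $R$. On each of them, $U$ is a half parabola of length $\sqrt{15/2}$ running between the values $5/4$ and $-5/2$. The intervals thus tile the line, and by continuity they alternate. So $U$ is a translate of $U^*$, and stationarity makes the translation uniform. □

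*Proof (of Theorem 3):* Constants may depend on $\Gamma$ and $q$.

*Step 1: Moments.* Extend $\Gamma$ smoothly a little beyond its ends, and write nearby points as $\Gamma(s)+r\nu(s)$. The metric is $(1-kr)^2ds^2+dr^2$. So as $r,r',h\to0$, the squared distance from $(s,r)$ to $(s+h,r')$ is
$$(r-r')^2+(1+o(1))h^2.\tag{13}$$

Let $\eta=\sigma^{0.9}$ and $\Sigma=\{-\eta\le s\le L+\eta,\ |r|\le\eta\}$. The probability that $X\notin\Sigma$ is smaller than any power of $\sigma$, and we discard errors of this size.

Write $\Gamma(y)-\Gamma(s)=a\Gamma'(s)+c\,\nu(s)$. Then $a=y-s+O(|y-s|^3)$ and $c=k(s)(y-s)^2/2+O(|y-s|^3)$. With $\varphi_\sigma$ the $N(0,\sigma^2)$ density, the coordinates $(s,r)$ of $X$ have density
$$(1-kr)\int_0^Lq(y)\varphi_\sigma(a)\varphi_\sigma(r-c)\,dy .$$
Let $P_j(s)$ be the integral of $r^j$ against this density over $|r|\le\eta$. Only $|y-s|\le3\eta$ matters, and there the integral in $r$ may be extended to $R$. For $j=0,1,2$, the integrals $\int r^j(1-kr)\varphi_\sigma(r-c)\,dr$ are
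$$1-kc,\qquad c-k(c^2+\sigma^2),\qquad\sigma^2+c^2-k(c^3+3c\sigma^2).$$
It follows that $P_0$, $\sigma^{-2}P_1$, and $\sigma^{-2}P_2$ are bounded, and that uniformly on $[\eta,L-\eta]$
$$P_0\to q,\qquad\sigma^{-2}P_1\to-kq/2,\qquad\sigma^{-2}P_2\to q.\tag{14}$$

The Laplacian of $r^2$ is $2-2kr/(1-kr)$, whose Laplacian on $\Gamma$ is $-2k^2$. Taylor expansion in $\sigma Z$ therefore gives
$$E[r^21_\Sigma]=\sigma^2-\tfrac14\sigma^4E\,k(S)^2+o(\sigma^4).\tag{15}$$

*Step 2: Upper bound.* Divide $[0,L]$ at points $s_j$ into $\lceil L/(\sqrt{30}\sigma)\rceil$ intervals of equal length $h_0$. Take the polygonal line through the points $\Gamma(s_j)-3\sigma^2k(s_j)\nu(s_j)$, with its end edges prolonged. It is inscribed in a convex arc that is $O(\sigma^2)$-close to $\Gamma$ in $C^2$. Its turn is
$$K-h_0(k(0)+k(L))/2+O(\sigma^2)<K .$$

At signed distance $\sigma t$ from the midpoint of an interval, its normal coordinate $u$ satisfies
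$$u=\sigma^2k\,\big(U^*(t)-\tfrac12\big)+O(\sigma^3),\qquad u'=-\sigma kt+O(\sigma^2).$$
On the rest of $[-\eta,L+\eta]$ we have $u=O(\eta^2)$. The means of $U^{*2}$ and $U^{*\prime2}$ over a period are $5/4$ and $5/2$. So (14) and (15) give
$$E[(r-u(s))^21_\Sigma]=\sigma^2+\big(\tfrac54-\tfrac12\big)\sigma^4E\,k(S)^2+o(\sigma^4).$$

The squared distance from $(s,r)$ to the polygonal line is at most $(r-u(s))^2$. If $|r|\le B\sigma$ and $s\in[0,L]$ is not within $\sigma^{3/2}$ of any $s_j$, use instead the point above $s+ru'(s)$. By (13), this saves $r^2u'^2+o(\sigma^4)$. As $\sigma\to0$ and then $B\to\infty$, the mean saving divided by $\sigma^4$ tends to $\frac52E\,k(S)^2$. This proves the upper bound in (11), with the number of vertices stated in b).

*Step 3: A priori bounds.* It remains to study families $f=f_\sigma\in\mathcal C_K$ with $\Delta(f)\le\sigma^2$. For these, $E\,\mathrm{dist}(\Gamma(S),f)^2\le C\sigma^2$.

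After a shift of parameter, every subsequential limit of $f$ contains $\Gamma$, has turn at most $K$, and is bi-Lipschitz by (1). Since $\Gamma$ already has turn $K$, the limit is $\Gamma$ prolonged by its end tangents.

With a suitable orientation, the tangent angles of $f$ converge almost everywhere to a continuous nondecreasing function with total increase $K$. Their variation is at most $K$, so they converge uniformly. Hence near $\Gamma$ the curve is a graph $r=u(s)$ of small slope, and the rest of it stays away from $\Gamma$. In particular, $\int_0^Lu^2\le C\sigma^2$.

Define $\ell$ by
$$\ell^5=\sigma^4+\int_0^Lu^2\,ds,\qquad\text{so that}\quad\sigma^{4/5}\le\ell\le C\sigma^{2/5}.$$
Write $u'=(1-ku)\tan\beta$. The tangent angle of $f$ is then $\phi=\beta+\int_0^sk$. Let $\mu$ be the negative part of $d\phi$.

Every subinterval of $[0,L]$ of length $\ell$ contains two points at least $\ell/3$ apart where $|u|\le C\ell^2$. It therefore contains a point where $\beta\le C\ell$ and a point where $\beta\ge-C\ell$. Using the first and last such intervals, we see that $\phi$ rises from at most $C\ell$ to at least $K-C\ell$.

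Since the variation of $\phi$ is at most $K$, the mass of $\mu$ is at most $C\ell$, and $-C\ell\le\phi\le K+C\ell$ everywhere. Together with $d\beta\ge-k\,ds-\mu$, these facts give
$$|u'|\le C\ell,\qquad|u|\le C\ell^2\qquad\text{on }[-\ell,L+\ell].\tag{16}$$

*Step 4: Reduction to a quadratic functional.* For $(s,r)\in\Sigma$, let $\rho=r-u(s)$. Then $|\rho|=o(\ell)$ and $|\rho|\le C\sigma^{4/5}$. The nearest point of $f$ lies above some $s+h\in[-\ell,L+\ell]$, and (13) gives
$$\rho^2\ge\mathrm{dist}^2\ge\rho^2-2|\rho|\,|u(s+h)-u(s)|+(1-o(1))h^2 .$$
Hence $|h|\le C\ell|\rho|\le\sigma^{1.1}$.

Let $D(s)$ be the supremum of $|u(s+h)-u(s)|/|h|$ over $0<|h|\le\sigma^{1.1}$. Then $D\le C\ell$, and
$$\mathrm{dist}^2\ge\rho^2-(1+o(1))\rho^2D^2\ge\rho^2-(1+o(1))r^2D^2-C\ell u^2 .$$
By (16), on an interval of length $O(\eta)$ the integrals of $u^2$, $\sigma^2|u|$, and $\sigma^2D^2$ are $O(\eta\ell^4)=o(\ell^5)$. The ends of the arc can thus be neglected.

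Put $W_\sigma(t)=D(S+\sigma t)/(\sigma k(S))$. This is the supremum of the absolute difference quotients of $U_\sigma$ at $t$ over steps of size at most $\sigma^{0.1}$. Integrating with (14) and (15), we obtain
$$\Delta(f)\ge\sigma^2-\tfrac12\sigma^4E\,k(S)^2+\sigma^4E[k(S)^2\Psi_\sigma]-o(\ell^5)\tag{17}$$
with $\Psi_\sigma=U_\sigma(0)^2-(1+o(1))W_\sigma(0)^2$.

Away from the ends, a shift of $S$ by $O(\sigma)$ changes $q$ and $k$ by factors $1+o(1)$. So for any fixed $B$, (17) also holds with
$$\Psi_\sigma=M_B-(1+o(1))\int_0^1W_\sigma^2\,dt,$$
where $M_B$ is the mean of $U_\sigma^2$ over $[-2B,2B]$. We use this form from now on.

*Step 5: Passage to the limit.* The bound on $d\beta$ and (16) give $U_\sigma''\ge-(1+o(1))dt-\mu_\sigma$ on bounded intervals. Here $\mu_\sigma$ is a positive measure whose mass $m_B$ on $[-2B,2B]$ satisfies
$$m_B\le C\sigma^{-1}\mu([S-2B\sigma,S+2B\sigma]).$$
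By Fubini's theorem, $E\,m_B^2\le CB\ell^2/\sigma$. By (12), we can fix $B$ so large that
$$\Psi_\sigma\ge\tfrac12M_B-C-Cm_B^2.\tag{18}$$

Now $\sigma^4E[k(S)^2M_B]\ge\ell^5/C-C\sigma^4$, and $\sigma^3\ell^2=o(\ell^5)$. Thus (17), (18), and $\Delta(f)\le\sigma^2$ imply $\ell^5\le C\sigma^4$. Consequently, for every fixed $B$, the mean $EM_B$ is bounded and $E\,m_B^2\to0$.

By (12) and the lower bound on $U_\sigma''$, the suprema of $|U_\sigma|$ and $|U_\sigma'|$ and the variation of $U_\sigma'$ are bounded in probability on each bounded interval. The laws of $U_\sigma$ are therefore tight in $H^1_{\rm loc}$.

Let $(S,U)$ be a subsequential limit of $(S,U_\sigma)$, realized almost surely by Skorokhod's representation. Then $U''\ge-1$ and $E\,U(0)^2<\infty$. Since $S+\sigma t$ approaches $S$ in total variation, $(S,U(\cdot+t))$ has the same law as $(S,U)$. In particular, $U$ is stationary under the law weighted by $k(S)^2$.

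The Hardy–Littlewood maximal inequality applied to $U_\sigma'-U'$, together with Lebesgue differentiation for $U'$, gives $W_\sigma\to|U'|$ in $L^2[0,1]$. By (18), Fatou's lemma applies, and Lemma 8 yields
$$\liminf E[k(S)^2\Psi_\sigma]\ge E\big[k(S)^2(U(0)^2-U'(0)^2)\big]\ge-\tfrac54E\,k(S)^2 .$$
With (17), this proves (11). For an efficient family both inequalities are equalities, so Lemma 8 identifies every subsequential limit. This proves a).

Finally, let $f$ be efficient and polygonal. On a bounded window without vertices, $U_\sigma$ is concave for small $\sigma$, whereas $U^*$ is not concave near any of its kinks. So by a), for each fixed $B$, the interval $[s-B\sigma,s+B\sigma]$ carries at least $2B/\sqrt{30}-2$ vertices for all $s\in[0,L]$ outside a set of measure $o(1)$. Integrating over $s$ and letting $B\to\infty$ proves the lower bound in b). □

## VII. Conclusion

Polygonal lines entered the theory of principal curves as a computational device. Under a bound on turn and in the presence of noise, they turn out to be the exact solutions. For a bounded signal in Gaussian noise and $K<\pi$, the number of segments needed is limited by the noise level and does not grow with the sample. For a convex plane arc in small noise, it is asymptotically $L/(\sqrt{30}\,\sigma)$.

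Three questions remain open. When $K\ge\pi$, we have not decided whether vertices can accumulate at a self-intersection. The bound $V$ in Theorem 2 comes from a compactness argument and is not explicit. Finally, Theorem 3 fixes the limiting shape of the principal curve, but does not exclude extra vertices that vanish or merge in the limit.
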